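# Limits to exact validation of linear sub-models with normal errors of unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear sub-model can be validated by testing whether its distance from the full model exceeds a threshold. The attainable accuracy is studied for a prespecified sub-model with $q$ omitted covariates, $\nu$ residual degrees of freedom and normal errors of unknown variance.

For large $\nu$ and error levels up to $1/4$, no exact upper confidence bound for the distance is a scale equivariant function of the two usual sums of squares that is nondecreasing in the estimated distance. For non-randomized tests based on these sums of squares, with two natural monotonicity properties, level below $1/2$ and large $\nu$, the answer depends on $q$ modulo 4. As the variance tends to zero, their size error can decay at an exponential rate above a critical one if and only if $q\equiv1,2$. In particular, no such test is exact if $q\equiv0,3$.

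When the direction of the residual vector may be used, an explicit exact bound exists for $\nu\ge q+2$, with a randomized rank for general levels. Its maximal loss of power relative to the known-variance test has order $q/(q+\nu)$, which no test of the same level can improve.

*Key words:* Equivalence testing, linear regression, model validation, Monte Carlo test, similar test, spherical means

## 1. Introduction

Failure to reject a linear restriction is not evidence in its favor. Evidence for a sub-model is obtained by rejecting the hypothesis that it is far from the full model (Dette and Munk, 1998). Min, Holzmann and Czado (2010) built a method of covariate selection on this principle. They consider the model
$$\mathbf Y=X_1\boldsymbol\beta_1+X_2\boldsymbol\beta_2+\boldsymbol\epsilon,\tag{1}$$
where $X=[X_1,X_2]\in\mathbb R^{n\times(p+q)}$ has full rank. With $P_X$ and $P_{X_1}$ denoting projections, the distance of the sub-model $\boldsymbol\beta_2=\mathbf 0$ and its estimate are
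$$d_n=n^{-1}|(I-P_{X_1})X_2\boldsymbol\beta_2|^2,\qquad R_n=n^{-1}|(P_X-P_{X_1})\mathbf Y|^2 .$$
For the problem
$$H_{\Delta}:d_n>\Delta\qquad\text{against}\qquad K_{\Delta}:d_n\le\Delta,\tag{2}$$
their asymptotic test rejects if
$$R_n\le\Delta+2\hat\sigma u_\alpha\sqrt{\Delta/n},\tag{3}$$
where $u_\alpha=\Phi^{-1}(\alpha)$ and $\hat\sigma^2$ is the residual mean square. Inversion of (3) gives an upper confidence bound $\hat\Delta_{\rm crit}$, on which their selection criterion rests. They remark that the unknown variance prevents the construction of an exact test, even under normality.

In this paper we examine how far that remark is true. Throughout, $\boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2I)$, $\nu=n-p-q\ge1$, and the sub-model is fixed in advance. A test is *exact* if it rejects with probability $\alpha$ whenever $d_n=\Delta$, for every $\sigma$. Every unbiased test is exact.

Hypotheses about $d_n/\sigma^2$ have exact noncentral $F$ tests (Toro-Vizcarrondo and Wallace, 1968), but (2) is not of this type. For $q=1$ it is the bioequivalence problem. The closest earlier result is due to Brown, Hwang and Munk (1997), who constructed a non-randomized unbiased test in that case, provided $\alpha$ is not too small for the given $\nu$. Their recursive method goes back to Hodges and Lehmann (1954). In higher dimensions, Munk and Pflüger (1999) derive valid tests from confidence sets. Asymptotic theory is given by Romano (2005) and, for high-dimensional means, by Chen, Liu and Yao (2026). We know of no earlier impossibility theorem for (2), and of no determination of the power lost through ignorance of $\sigma$ that is uniform in $q$.

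Our results have a precedent in the Behrens–Fisher problem. There Scheffé (1943) gave an exact test that is not a function of the sufficient statistics, and Linnik (1968) showed that sufficiently regular tests based on these statistics cannot be exact. Our impossibility results assume monotonicity, but neither smoothness nor continuity.

Section 2 treats procedures based on $(R_n,\hat\sigma^2)$. Section 3 constructs an exact bound and shows that its loss of power has optimal order. Section 4 concludes. Proofs are collected in the appendix.

## 2. Procedures based on the sums of squares

An orthogonal transformation depending only on $X$ turns $\mathbf Y$ into independent vectors
$$\mathbf U_1\sim N_p(\boldsymbol\theta_1,\sigma^2I),\qquad \mathbf U\sim N_q(\boldsymbol\theta,\sigma^2I),\qquad \mathbf W\sim N_\nu(\mathbf 0,\sigma^2I),$$
with $|\boldsymbol\theta|^2=nd_n$. We write $\rho=|\mathbf U|=\sqrt{nR_n}$ and $s=|\mathbf W|=\sqrt\nu\,\hat\sigma$.

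### 2.1. Tests for a given threshold

There are two standard variance estimators for (2). One is $\hat\sigma^2$. The other is the maximum likelihood estimator under $d_n\ge\Delta$,
$$\tilde\sigma^2=\nu\hat\sigma^2/n+(\sqrt\Delta-\sqrt{R_n})_+^2 .$$
A non-randomized test based on $(R_n,\hat\sigma^2)$ is called *monotone* if rejection persists when $R_n$ is decreased with either estimator held fixed. Every test $R_n\le c(\hat\sigma)$ with nonincreasing $c$ is monotone. This includes (3) for $\alpha<1/2$.

At $d_n=\Delta$ the rejection probability depends on the parameters only through $\tau=nd_n/(2\sigma^2)$. The test is called *$\kappa$-accurate* if this probability is
$$\alpha+O(e^{-\kappa\tau})\qquad\text{as }\tau\to\infty,\ n\text{ fixed}.\tag{4}$$
An exact test is $\kappa$-accurate for every $\kappa$.

**Theorem 1.** *Fix $q\ge1$, $\alpha\in(0,1/2)$ and $\kappa\in(0,8)$, $\kappa\neq4$. The following holds for all $\nu\ge\nu_0(q,\alpha,\kappa)$.*

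*(i) If $\kappa<4$, a $\kappa$-accurate monotone test exists.*

*(ii) If $\kappa>4$, a $\kappa$-accurate monotone test exists if and only if $q\equiv1$ or $2\pmod 4$.*

*In particular, if $q\equiv0$ or $3\pmod4$ and $\nu$ is large, no monotone test is exact or unbiased.*

**Remark 1.** The mechanism is as follows. Take $n\Delta=1$. An exact rejection region occupies a fraction $\alpha$ of each sphere centered at a point $(\boldsymbol\theta,\mathbf 0)$ with $|\boldsymbol\theta|=1$. At a squared radius just below 4, such a sphere touches the boundary of the region on the far side, near $(-\boldsymbol\theta,\mathbf 0)$. This creates a square root singularity, which another part of the boundary must cancel. The direction in which that part has to move is governed by the phase $i^{q-1}$, and monotonicity permits only one direction.

### 2.2. Confidence bounds

Model selection requires tests for all $\Delta$ that fit together into a bound. A *monotone bound* is a statistic
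$$\hat\Delta=\hat\sigma^2G(R_n/\hat\sigma^2),\qquad G:(0,\infty)\to[0,\infty]\ \text{ nondecreasing}.$$
The function $G$ may depend on $X$ and $\alpha$. The bound $\hat\Delta_{\rm crit}$ has this form. We call $\hat\Delta$ $\kappa$-accurate if $P(\hat\Delta\le d_n)$ satisfies (4).

**Theorem 2.** *Fix $q\ge1$, $\alpha\in(0,1/4]$ and $\kappa>0$, $\kappa\ne4$. For all $\nu\ge\nu_0(q,\alpha,\kappa)$, a $\kappa$-accurate monotone bound exists if and only if $\kappa<4$. In particular, for large $\nu$ no monotone bound has coverage exactly $1-\alpha$ for all $d_n>0$.*

**Remark 2.** The theorem includes $q=1$, where exact tests are known to exist. Since the coverage is analytic in $\tau$, it cannot equal $1-\alpha$ even on an interval of values of $\tau$.

## 3. Procedures based on the residual vector

### 3.1. An exact bound

Let $\alpha\in(0,1/2]$ and $m=\lfloor\nu/(q+2)\rfloor\ge1$. Take $m$ disjoint blocks $(W_{j1},\dots,W_{j,q+2})$ of $\mathbf W$ and put
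$$M_j=\tfrac12\Big(W_{j1}+\sqrt{W_{j1}^2+W_{j2}^2+W_{j3}^2}\Big),\qquad C_j=\sum_{i=4}^{q+2}W_{ji}^2,$$
$$x_j=\begin{cases}\sqrt{nR_n-C_j}-W_{j1},& nR_n>M_j^2+C_j,\\ 0,&\text{otherwise.}\end{cases}$$
Let $J=\alpha(m+1)$ if this is an integer. Otherwise draw $J$ from the two neighboring integers, independently of the data and with mean $\alpha(m+1)$. Define $\hat\Delta^*$ as the $J$-th largest of the numbers $x_j^2/n$, with $\hat\Delta^*=\infty$ if $J=0$.

**Theorem 3.** *Let $\alpha\in(0,1/2]$ and $\nu\ge q+2$.*

*(i) For all $\boldsymbol\beta$ and $\sigma$, $P(d_n<\hat\Delta^*)=1-\alpha$.*

*(ii) For each $\Delta>0$, the test that rejects when $\hat\Delta^*\le\Delta$ is exact and unbiased. For fixed $\sigma$, its power is strictly decreasing in $d_n$.*

**Remark 3.**

(i) If $\alpha(m+1)$ is an integer, $\hat\Delta^*$ is finite, scale equivariant and nondecreasing in $R_n$. It fails to be a monotone bound only because it uses the direction of $\mathbf W$. The dimensions of the college data of Min et al. (2010), $\nu=139$ and $q=5$, give $m=19$. The exact 95% bound is then $\max_jx_j^2/n$.

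(ii) The test is a Monte Carlo test in the sense of Dwass (1957), with residuals in place of simulated noise. The variables $M_j$ make the tests nested in $\Delta$. They are suggested by Skorokhod's construction of reflected Brownian motion and by Pitman's (1975) theorem.

### 3.2. The price of the unknown variance

If $\sigma$ were known, one would reject when $nR_n/\sigma^2$ falls below the $\alpha$-quantile of $\chi^2_q(n\Delta/\sigma^2)$. Let $\pi^*(\boldsymbol\beta,\sigma)$ be the power of that test. For any, possibly randomized, test $\phi(\mathbf Y)$ set
$$\operatorname{Loss}(\phi)=\sup\{\pi^*(\boldsymbol\beta,\sigma)-E_{\boldsymbol\beta,\sigma}\phi:\ d_n\le\Delta,\ \sigma>0\}.$$

**Theorem 4.** *For $\alpha\in(0,1/2]$ there are constants $c,C>0$, depending only on $\alpha$, with the following properties.*

*(i) Every level $\alpha$ test of (2) satisfies $\operatorname{Loss}(\phi)\ge c\,q/(n-p)$.*

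*(ii) If $\nu\ge q+2$, the test of Theorem 3 satisfies $\operatorname{Loss}(\phi)\le C\,q/(n-p)$.*

By comparison, the loss of (3) is at least $\alpha$ for every $n$. Indeed, its power tends to zero as $n\Delta/\sigma^2\to0$, while $\pi^*\ge\alpha$.

## 4. Conclusions and discussion

The unknown variance does not by itself prevent exact validation. For $\nu\ge q+2$, exactness and nestedness in $\Delta$ cost at most a constant factor in the maximal loss of power. The obstruction arises from insisting on a monotone function of the sums of squares. It concerns exactness and need not be numerically large.

For $q>1$ with $q\equiv1,2\pmod4$, we have shown that monotone tests pass the barrier $\kappa=4$, but not that they can be exact. Theorem 2 leaves open small $\nu$ and $\alpha>1/4$. Relative errors and data-selected sub-models are not treated here.

## Appendix A. Proofs

### A.1. Notation and three lemmas

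In A.1–A.3 we rescale so that $\boldsymbol\theta=\mathbf e_1$ and $\tau=1/(2\sigma^2)$. Up to a null set, the rejection region, or the event $\hat\Delta\le d_n$, is
$$\mathcal R=\{\rho<h(s)\}.$$
For a monotone bound, $h(s)/s$ is nonincreasing. Put $z=-u_\alpha$, $t=z/\sqrt\nu$, $\gamma=(q-3)/2$ and
$$a=(\rho-1)^2+s^2,\qquad b=(\rho+1)^2+s^2=a+4\rho,\qquad w=\rho^{(q-1)/2}s^{\nu-1}.$$
We also use polar coordinates $\rho=1+r\sin\vartheta$, $s=r\cos\vartheta$, so that $a=r^2$.

The Paley–Wiener and Phragmén–Lindelöf theorems give the following standard fact.

**(L)** A distribution on $[0,\infty)$ with polynomially bounded Laplace transform in a right half-plane vanishes below $\kappa$ if and only if its transform is $O(e^{-\kappa'\tau})$, as real $\tau\to\infty$, for every $\kappa'<\kappa$.

The variable $u=|\mathbf U-\mathbf e_1|^2+|\mathbf W|^2$ has law $\sigma^2\chi^2_{q+\nu}$. Given $u$, the vector $(\mathbf U,\mathbf W)$ is uniform on a sphere. By (L), $\kappa$-accuracy therefore implies
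$$P(\mathcal R\mid u)=\alpha\qquad\text{for almost every }u<\kappa.\tag{A.1}$$

Let $\mathcal H\mu(x)=\pi^{-1}\,\mathrm{pv}\!\int(y-x)^{-1}\mu(dy)$ be the Hilbert transform, and set
$$\mathcal M_q=I,\ \mathcal H,\ -I,\ -\mathcal H\qquad\text{for }q\equiv1,\ 2,\ 3,\ 0\pmod 4.$$
With $I_\lambda$ the modified Bessel function, define
$$\Omega(x)=\Gamma(q/2)(2/x)^{q/2-1}I_{q/2-1}(x),\qquad K_q(\zeta)=\sqrt{4\pi\zeta}\,e^{-2\zeta}I_{q/2-1}(2\zeta).$$

**Lemma 1.** *$K_q$ is the Laplace transform of $\delta_0+k_q$, where $k_q$ is supported in $[0,\infty)$ and is analytic on $[0,4)$. On bounded sets, $k_q-\mathcal M_q\delta_4$ is a function of order $1+|\log|y-4||$.*

*Proof.* For $\operatorname{Re}\zeta\ge1$, formula 10.40.5 of Olver et al. (2010) gives
$$K_q(\zeta)=1-c_q/\zeta+(\pm i)^{q-1}e^{-4\zeta}(1+c_q/\zeta)+O(|\zeta|^{-2}),$$
where $\pm$ is the sign of $\operatorname{Im}\zeta$. Thus $K_q$ is bounded, which gives the support.

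Now invert along $\operatorname{Re}\zeta=1$. The Fourier multiplier of $\mathcal M_q$ is $(\pm i)^{q-1}$. The terms in $1/\zeta$ contribute jumps and at most a logarithm at $y=4$. The remainder contributes a locally bounded function.

For analyticity, note that $K_1=1+e^{-4\zeta}$. For $q\ge2$, Poisson's integral reads
$$K_q(\zeta)=\frac{\zeta^{\gamma+1}}{\Gamma(\gamma+1)}\int_0^4e^{-\zeta y}y^\gamma(1-y/4)^\gamma dy .$$
Expand $(1-y/4)^\gamma$ and take the fractional derivative of order $\gamma+1$ term by term. This yields $\delta_0$ plus a power series converging on $[0,4)$. □

The next lemma describes accuracy in terms of the boundary of $\mathcal R$. Differential identities were used for similar tests by Wijsman (1958). Cancellation of singularities is familiar from the theory of spherical means (Agranovsky and Quinto, 1996).

**Lemma 2.** *Let $h:(0,\infty)\to[1/2,2]$ be locally of bounded variation and eventually constant. Let $\Gamma$ be its graph, with jumps filled in and oriented by increasing $s$. On $\Gamma$ put*
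$$dA=\rho\,ds-s\,d\rho,\qquad dB=ds,$$
*and assume that $|dA|$ is finite near $s=0$. Then $\tau^{(1-\nu)/2}\partial_\tau P_\tau(\mathcal R)$ is a positive multiple of the Laplace transform of*
$$\mathcal F(u)=\int_\Gamma w\Big[\delta_a(u)(dA-dB)+\frac1\rho k_q\Big(\frac{u-a}\rho\Big)dA-\frac1\rho k_{q+2}\Big(\frac{u-a}\rho\Big)dB\Big].\tag{A.2}$$
*Restrict $\Gamma$ to $a<8$. Let $\mu_a$ be the image of $w(dA-dB)=-wr^2d\vartheta$ under $a$, and $\mu_b$ the image of $w(dA+dB)$ under $b$. Then, on $u<8$,*
$$\mathcal F=\mu_a+\mathcal M_q\mu_b+g,\qquad g\in L^2_{\rm loc}.\tag{A.3}$$

*Proof.* The density of $(\rho,s)$ is
$$f=c\,\tau^{(q+\nu)/2}\rho^{q-1}s^{\nu-1}e^{-\tau(\rho^2+s^2+1)}\Omega(2\tau\rho)=c'\tau^{(\nu+1)/2}we^{-\tau a}K_q(\tau\rho).$$
Let $\tilde f$ be the first expression with $\Omega'$ in place of $\Omega$. It equals the second with $K_{q+2}$ in place of $K_q$. From $\Omega''(x)+(q-1)\Omega'(x)/x=\Omega(x)$ we obtain
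$$2\tau\partial_\tau f=\partial_\rho(\rho f-\tilde f)+\partial_s(sf).$$
There is no flux through the axes, so Green's theorem gives
$$2\tau\partial_\tau P_\tau(\mathcal R)=\int_\Gamma(f\,dA-\tilde f\,dB).$$
This proves the first claim. The second follows from Lemma 1, the identities $b=a+4\rho$ and $\mathcal M_{q+2}=-\mathcal M_q$, and Minkowski's inequality. □

**Lemma 3.** *Suppose (A.1) holds for a sequence of regions with $\nu\to\infty$. Let $s_0=s_0(\nu)>0$ satisfy $\limsup s_0^2<\kappa$, and use the coordinates*
$$\xi=\sqrt\nu(\rho-1)/s_0,\qquad \omega=\nu(s^2/s_0^2-1).$$
*Let $O$ be an open set in the $(\xi,\omega)$-plane and $Z\sim N(0,1)$. If each point of $O$ eventually lies in $\mathcal R$, then $P\{(Z,v-Z^2)\in O\}\le\alpha$ for all $v$. If each point eventually lies outside $\mathcal R$, this probability is at most $1-\alpha$.*

*Proof.* Condition on $u=s_0^2(1+v/\nu)$ and put $x=v-\omega-\xi^2=\nu(u-a)/s_0^2$. The pair $(\xi,x)$ is tight, since $\sqrt{\nu/u}\,(\mathbf U-\mathbf e_1)$ is asymptotically standard normal.

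For $q\ge2$, the conditional density of $(\rho,a)$ is proportional to $\rho s^{\nu-2}(u-a)_+^\gamma(b-u)_+^\gamma$. Hence $(\xi,x)$ converges in total variation to an independent pair $(Z,\chi^2_{q-1})$. The same holds for $q=1$, where $x=0$ with probability tending to one.

Let $\psi$ be a weak* limit point of the functions $v\mapsto P\{(Z,v-Z^2)\in\mathcal R\}$. By (A.1), the convolution of $\psi$ with the $\chi^2_{q-1}$ law equals $\alpha$. Convolving once more and applying $(1+2\partial_v)^{q-1}$ gives $\psi=\alpha$. Fatou's lemma now proves both claims for almost all $v$. Lower semicontinuity in $v$ extends them to all $v$. □

### A.2. Non-existence in Theorems 1 and 2

Let $\kappa>4$ and suppose that $\kappa$-accurate procedures exist along a sequence $\nu\to\infty$. Fix any $\bar s<\sqrt\kappa$. In Steps 1 and 2, a uniform estimate is proved by applying Lemma 3 along a subsequence of points $s_0$ at which it would fail.

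*Step 1: the boundary of a monotone test.* Within $\rho<1$, rejection persists when $s$ decreases and $a$ increases.

Suppose $(\xi_0,0)$ is rejected, where $-z<\xi_0<0$. Then so is $\{\xi<0,\ \omega<0,\ \omega+\xi^2>\xi_0^2\}$. Letting $v\downarrow\xi_0^2$ in Lemma 3 gives $\Phi(\xi_0)\le\alpha$, which is false. In particular, $\{\xi>0\}$ is eventually accepted.

Suppose next that $(\xi_0,0)$ is accepted, where $\xi_0<-z$. Then so is $\{\xi<0,\ \omega>0,\ \omega+\xi^2<\xi_0^2\}\cup\{\xi>0\}$. Letting $v\uparrow\xi_0^2$ gives $1-\Phi(\xi_0)\le1-\alpha$, which is false. Thus
$$h(s)=1-ts\,(1+o(1))\tag{A.4}$$
uniformly on $(0,\bar s]$.

Along this part of $\Gamma$, both $s$ and $a$ are nondecreasing. The inequality $(1-\rho)|d\rho|\le da/2+s\,ds$ shows that $|dA|$ is finite. Since $ds\ge0$ and $\vartheta<0$,
$$-r\,d\vartheta\le\cot|\vartheta|\,dr.\tag{A.5}$$

*Step 2: the boundary for a monotone bound.* Since $h(s)/s$ is nonincreasing, $dA=-s^2d(\rho/s)\ge0$.

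We start with a crude estimate. Choose a large constant $M$ and put $\lambda=1-M^2/\nu$. Given $u$, the event
$$|\rho-1|\le M\sqrt{u/\nu},\qquad \lambda\sqrt u\le s\le\sqrt u$$
has probability above $1-\alpha$. By (A.1) it meets both $\mathcal R$ and its complement. For given $s_0\le1$, use an accepted point with $\sqrt u\in(\lambda s_0,s_0)$ and a rejected point with $\sqrt u\in(s_0/\lambda,s_0/\lambda^2)$. Monotonicity of $h(s)/s$ yields
$$|h(s_0)-1|\le C(s_0/\sqrt\nu+1/\nu).\tag{A.6}$$
Summing over dyadic intervals shows that $dA$ is finite near zero.

Now let $s_0\ge t$ and $\sqrt\nu s_0\to y\in[z,\infty]$. Then $(\sqrt\nu/s_0)\log(\rho s_0/s)\to\xi-\omega/(2y)$. Take $-y<\xi_0\le0$ and define
$$O_-=\{\omega<0,\ \xi-\omega/(2y)<\xi_0\},\qquad O_+=\{\omega>0,\ \xi-\omega/(2y)>\xi_0\}.$$
If $(\xi_0,0)$ is rejected, each point of $O_-$ is eventually rejected. If it is accepted, each point of $O_+$ is eventually accepted. On the parabola $\omega=\xi_0^2-\xi^2$, the set $O_-$ contains $-2y-\xi_0<\xi<\xi_0$, and $O_+$ contains $|\xi|<|\xi_0|$. We apply Lemma 3 three times.

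1. Rejection at $\xi_0=0$ would give $1/2-\Phi(-2z)\le\alpha$, which is false for $\alpha\le1/4$. Hence $h\le1$ on $[t,\bar s]$.
2. Let $s_0\ge1.2t$ and $-1.2z<\xi_0<-z$. Acceptance is impossible, by the lemma applied to $O_+\cup\{\xi>0\}$.
3. Let $s_0\ge1.3t$ and $-z<\xi_0<0$. By item 2, $\{\xi<-z\}$ is eventually rejected. Rejection at $\xi_0$ is then impossible, by the lemma applied to $O_-\cup\{\xi<-z\}$.

Therefore (A.4) holds uniformly on $[1.3t,\bar s]$. On this range both coefficients in
$$\tfrac12\,da=\frac{1-\rho}{s}\,dA+\Big(s-\frac{\rho(1-\rho)}s\Big)dB\tag{A.7}$$
are bounded and at least $t/4$.

*Step 3: a smooth point of tangency.* Fix a large $\nu$. Constants may now depend on $\nu$. Replace $h(s)$ by $h(2)$ for $s>2$. Then (A.1) remains true for $u<4$, so Lemma 2 and (L) give $\mathcal F=0$ on $u<4$.

By (A.4) or (A.6), the points of $\Gamma$ with $s<1.3t$ have $r<1.4t$. Hence, in both cases, the points with $1.4t<r<1$ form a single arc along which $r$ is nondecreasing.

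For $u<1$, the kernels in (A.2) are analytic by Lemma 1. The equation $\mathcal F=0$ therefore gives $\mu_a$ a bounded density there. A subarc with constant $r$ would have $d\vartheta>0$ and produce an atom. So the arc has the form $\vartheta=\Theta(r)$, with $\Theta$ locally Lipschitz. The integral terms in (A.2) are then locally Lipschitz in $u$, and hence so is $\Theta'$.

On $1.5t\le s\le3t$, (A.4) gives
$$b=4-4t^2+(s-2t)^2+o(t^2).$$
Thus $b$ has an interior minimum $b_*\in(3,4)$ on this range, at some $r_*$, and $b\le b_*+C(r-r_*)^2$ nearby. At each minimizer $db=0$, so $ds/dr>0$ and
$$dA+dB=\{\rho+1+s^2/(\rho+1)\}\,ds>0 .$$

For a bound, $dA+dB\ge0$ on all of $\Gamma$. For a test, (A.4) shows that $b_*$ is the global minimum of $b$, and that values near $b_*$ occur only near these minimizers. In both cases $\mu_b$ is nonnegative near $b_*$, and
$$\mu_b[b_*,b_*+\delta]\ge c\sqrt\delta\qquad\text{for small }\delta.\tag{A.8}$$
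By the Cauchy–Schwarz inequality, no measure bounded above by an $L^2$ density satisfies (A.8).

*Step 4: contradiction for bounds.* By (A.7), $\mu_a$ has a bounded density on $(3,4)$. By (A.3), $\mathcal M_q\mu_b$ is locally square integrable there. The operator $\mathcal H$ preserves local square integrability, being bounded on $L^2$ with a kernel that is smooth off the diagonal, and $\mathcal H^2=-I$. Hence $\mu_b$ has an $L^2$ density near $b_*$. This contradicts (A.8), for every $q$.

*Step 5: contradiction for tests.* By (A.4) and (A.5), $\mu_a\le C\,du$ on $(3,4)$.

If $q\equiv3$, (A.3) gives $\mu_b\le(C+|g|)\,du$, contradicting (A.8).

If $q\equiv0$, it gives $\mathcal H\mu_b\le C+|g|$ on $(3,b_*)$. But $\mu_b$ is supported in $[b_*,\infty)$, so (A.8) implies
$$\mathcal H\mu_b(b_*-\delta)\ge c\,\delta^{-1/2}-C .$$
This contradicts $g\in L^2_{\rm loc}$. □

### A.3. Existence in Theorems 1 and 2

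We construct $\Gamma$ as a curve $\vartheta=\Theta(r)$, continued with constant $\rho$ beyond some radius $\bar r$ with $\bar r^2>\kappa$. Let $\sqrt\nu\tan\Theta(0)$ be the $\alpha$-quantile of Student's $t_\nu$. This ensures $P_\tau(\mathcal R)\to\alpha$ as $\tau\to\infty$. By Lemma 2, (L) and integration in $\tau$, it then suffices to achieve $\mathcal F=0$ on $u<\bar r^2$.

Put $V=\rho^{(q-1)/2}\cos^{\nu-1}\Theta$. The equation $\mathcal F=0$ reads
$$\Theta'(r)=\frac2{r^\nu V(r)}\int_0^r\frac{y^{\nu-1}V(y)}{\rho(y)}\Big[k_q\Big(\frac{r^2-y^2}{\rho(y)}\Big)A'(y)-k_{q+2}\Big(\frac{r^2-y^2}{\rho(y)}\Big)B'(y)\Big]dy,\tag{A.9}$$
where $B'=\cos\Theta-y\Theta'\sin\Theta$ and $A'=B'-y^2\Theta'$.

Write $\xi=\sqrt\nu\,\Theta$, so that $\xi(0)\to-z$. As functions of $(y,\xi,\xi')$, the quantities $V^{\pm1},\rho^{\pm1},A',B'$ have derivatives of every order bounded on bounded sets, uniformly in large $\nu$. Moreover, $A'$ and $B'$ are affine in $\xi'$.

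Choose $\eta\in(0,1/2)$ such that $\kappa<4-\eta$ if $\kappa<4$, and $\kappa<8-5\eta$ otherwise. Put $r_1^2=4-\eta$ and $r_2^2=8-5\eta$.

*Step 1: the interval $[0,r_1]$.* For bounded $\xi$ and large $\nu$, the kernel arguments stay below $4-\eta/2$. So (A.9) takes the form
$$\xi'(r)=\sqrt\nu\int_0^1x^{\nu-1}Q_\nu\big(r,\xi(r),rx,\xi(rx),\xi'(rx)\big)\,dx,$$
with $Q_\nu$ smooth uniformly in $\nu$. Regard the right side as a map of $\xi'$ on the unit ball of $C^5[0,r_1]$. Its norm and its Lipschitz constant are $O(\nu^{-1/2})$. Banach's theorem gives a solution with $\|\Theta'\|_{C^5}=O(1/\nu)$.

Along this curve $ds/dr=1+o(1)$ and $d\rho/dr=-t(1+o(1))$. With $\bar r=r_1$, the function $h$ is therefore positive and nonincreasing. It defines a monotone test. It also defines a monotone bound, through $\sqrt{n\hat\Delta}=\inf\{x>0:\rho<xh(s/x)\}$. This settles $\kappa<4$ in both theorems.

*Step 2: the singular term.* Let $q\equiv1$ or $2$. Take a smooth cutoff $0\le\chi(a)\le1$ equal to 1 for $a\le4-4\eta$ and to 0 for $a\ge4-3\eta$. Let $S(u)$, $u=r^2$, be the integral in (A.9) with the factor $\chi(y^2)$ inserted. It is determined by Step 1. Put $\varepsilon_\nu=\nu^{3}(4-3\eta)^{\nu/2}$. We claim that on $[r_1^2,r_2^2]$ the distribution $S$ is a function satisfying
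$$\|S\|_{L^1}\le C\varepsilon_\nu,\qquad S\ge-C\varepsilon_\nu .\tag{A.10}$$

On the curve of Step 1, $b=4+4r\sin\Theta+r^2$ has $b'(0)<0$ and $b''=2+o(1)$. Let $b_*$ be its minimum, and use $x=\pm\sqrt{b-b_*}$ as a coordinate. Since $A',B'=1+o(1)$, we have
$$\chi w\,(dA+dB)=\psi(x)\,dx,\qquad \psi\ge0,\quad\|\psi\|_{C^2(\mathbb R)}\le C\varepsilon_\nu,$$
with uniformly bounded support. The extension of $\psi$ by zero is $C^2$ because $w$ vanishes to order $\nu-1$ at $r=0$.

Let $\mu$ be the image of $\psi\,dx$ under $x\mapsto b_*+x^2$. It has a density in $L^{3/2}$. The logarithmic remainder in Lemma 1 integrates to $O(\varepsilon_\nu)$, so $S=\mathcal M_q\mu+O(\varepsilon_\nu)$. For $q\equiv1$ this proves (A.10), since $\mu\ge0$. For $q\equiv2$ and $y>0$,
$$0\le\mathcal H\mu(b_*-y^2)=\frac1\pi\int\frac{\psi(x)\,dx}{x^2+y^2}\le\frac{\|\psi\|_\infty}{y},$$
$$|\mathcal H\mu(b_*+y^2)|=\frac{|\mathcal H\psi(y)-\mathcal H\psi(-y)|}{2y}\le\|\mathcal H\psi'\|_\infty\le C\varepsilon_\nu .$$
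Again (A.10) follows.

*Step 3: the interval $[r_1,r_2]$.* On the support of $1-\chi$ we have $r^2-y^2\le4-\eta$. So (A.9) becomes
$$\xi'(r)=\frac{2\sqrt\nu\,S(r^2)}{r^\nu V(r)}+\sqrt\nu\int_0^r\frac{y^{\nu-1}}{r^\nu}\{1-\chi(y^2)\}\,Q_\nu\big(r,\xi(r),y,\xi(y),\xi'(y)\big)\,dy .$$
Consider $\xi'$ in the unit ball of $L^1[r_1,r_2]$. The first term has exponentially small norm and Lipschitz constant, by (A.10). For the second, both are $O(\nu^{-1/2})$, because $Q_\nu$ is affine in $\xi'$ and $\int_y^\infty y^{\nu-1}r^{-\nu}dr=1/(\nu-1)$.

Hence a solution exists, with $\xi=-z+o(1)$. The lower bound in (A.10) gives $\Theta'\ge-C$. Consequently
$$ds/dr=\cos\Theta+r|\sin\Theta|\,\Theta'\ge1/2 .$$
Take $\bar r=r_2$. The curve lies in $\rho<1$, and both $s$ and $a$ increase along it. It therefore bounds a monotone test. □

### A.4. Proof of Theorem 3

Take $\sigma=1$. Let $F_x$ be the distribution function of $|x\mathbf e_1+\mathbf Z|$, where $\mathbf Z\sim N_q(\mathbf 0,I)$. For $y>0$ and $v\le y$,
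$$P(M_j\le y\mid W_{j1}=v)=1-\exp\{-[(2y-v)^2-v^2]/2\}.$$
Hence, for $x\ge0$,
$$P\{\max(x+W_{j1},M_j)\le y\}=\int_{-\infty}^{y-x}\{\varphi(v)-\varphi(2y-v)\}\,dv=\Phi(y-x)-\Phi(-y-x).$$
The right side is $P(|x+W_{j1}|\le y)$. So the variables
$$\rho_j(x)=\{\max(x+W_{j1},M_j)^2+C_j\}^{1/2}$$
are independent with law $F_x$, and independent of $\rho$.

Since $M_j\ge\max(W_{j1},0)$, we have $x_j\le x$ if and only if $\rho\le\rho_j(x)$. Thus $n\hat\Delta^*\le x^2$ if and only if $\rho$ is at most the $J$-th smallest $\rho_j(x)$. It follows that
$$P(n\hat\Delta^*\le x^2)=E\,F_{|\boldsymbol\theta|}\big(F_x^{-1}(T)\big),\tag{A.11}$$
where $T$ is the $J$-th smallest of $m$ independent uniform variables, and $T=0$ if $J=0$.

Now $ET=\alpha$, so the choice $x=|\boldsymbol\theta|$ proves (i). Part (ii) follows because $F_{|\boldsymbol\theta|}(y)$ is strictly decreasing in $|\boldsymbol\theta|$ for $y>0$. □

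### A.5. Proof of Theorem 4

Constants depend only on $\alpha$. We use two facts, valid for all $q$ and $x$:
$$F_x'\le C,\qquad (\Phi^{-1}\circ F_x)'\ge1.\tag{A.12}$$
The first holds because $F_x$ is a mixture of central chi laws, whose densities are uniformly bounded by Stirling's formula. The second is the Gaussian isoperimetric inequality applied to balls. For $x_1<x_0$, the likelihood ratio is
$$L(\rho)=F_{x_1}'(\rho)/F_{x_0}'(\rho)=e^{(x_0^2-x_1^2)/2}\,\Omega(x_1\rho)/\Omega(x_0\rho).$$

*Upper bound.* Take $\sigma=1$ and $x_1=|\boldsymbol\theta|<x_0=\sqrt{n\Delta}$. For a $q$-dimensional Brownian motion $(\mathbf B_v)_{v\ge0}$, the process $e^{-\rho^2v/2}\Omega(\rho|\mathbf B_v|)$ is a martingale. Start it at radius $x_1$ and stop it at radius $x_0$. This exhibits $L$ as a multiple of a Laplace transform in $\rho^2$ (cf. Kent, 1978). So $L$ is decreasing and convex in $\rho^2$.

Put $\Psi=F_{x_1}\circ F_{x_0}^{-1}$ and $\rho_v=F_{x_0}^{-1}(v)$. Then $\Psi'(v)=L(\rho_v)\le1/v$. For $v\in[\alpha/2,3/4]$, convexity and (A.12) give
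$$|L'(\rho_v)|\le\frac{2L(\rho_{\alpha/4})}{\rho_v-\rho_{\alpha/4}}\le C,\qquad|\Psi''(v)|=\frac{|L'(\rho_v)|}{F_{x_0}'(\rho_v)}\le C .$$
Therefore $|\Psi(v)-\Psi(\alpha)-\Psi'(\alpha)(v-\alpha)|\le C(v-\alpha)^2$ on all of $[0,1]$. By (A.11), the usual power formula for Monte Carlo tests (Jöckel, 1986), the loss of power is
$$\Psi(\alpha)-E\Psi(T)\le C\operatorname{Var}T\le\frac C{m+1}\le\frac{4Cq}{q+\nu}.$$

*Lower bound.* Put $N=q+\nu$. Choose $c_0\in(0,1]$ such that the $\alpha$-quantile of $\chi_q$ is at least $2c_0\sqrt q$ for all $q$. Choose units so that $x_0=\sqrt{n\Delta}=c_0q^{1/4}$. Consider the laws $P_0,P_1,P_2$ with $(\boldsymbol\theta,\sigma^2)$ equal to
$$(x_0\mathbf e_1,1),\qquad(\mathbf 0,1),\qquad(x_0\mathbf e_1,1-N^{-1/2}).$$

Average $\phi$ over $\mathbf U_1\sim N_p(\mathbf 0,I)$ and over the directions of $\mathbf U$ and $\mathbf W$. The result $\bar\phi(\rho,s)$ has the same power as $\phi$ at $\boldsymbol\beta=\mathbf 0$, $\sigma=1$. It also satisfies $E_0\bar\phi\le\alpha$ and $E_2\bar\phi\le\alpha$. To see this, draw $\boldsymbol\theta$ uniformly from the sphere of radius $x_0$ and $\boldsymbol\theta_1$ from $N_p(\mathbf 0,(1-\sigma^2)I)$.

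Let $\phi_0=1\{\rho\le\rho_\alpha\}$ and $D=\bar\phi-\phi_0$. Then $\ell=-E_1D\le\operatorname{Loss}(\phi)$. Take $x_1=0$ in $L$.

We have $2c_0\sqrt q\le\rho_\alpha$, and Cantelli's inequality gives $\rho_\alpha^2\le q+4\sqrt q$. The Bessel recurrence gives
$$y/(q+y)\le\Omega'(y)/\Omega(y)\le y/q .$$
Hence $L(\rho_\alpha)\ge e^{-2}$, and $(\log L)'\le-c_0^3/2$ for $\rho\ge\rho_\alpha/2$. It follows that
$$|L(\rho)-L(\rho_\alpha)|\ge c\min(|\rho-\rho_\alpha|,1).$$

Put $e(s)=E_0(|D|\mid s)$. We have $E_0D\le0$ and $D\{L-L(\rho_\alpha)\}\le0$. Since $\rho$ is independent of $s$ and has a bounded density,
$$\ell\ge E_0|D|\,|L-L(\rho_\alpha)|\ge c\,E_0\,e(s)^2.\tag{A.13}$$

Under $P_2$, the triangle inequality and (A.12) give
$$E_2\phi_0\ge F_{x_0}\big(\rho_\alpha+(\rho_\alpha-x_0)(\sigma^{-1}-1)\big)\ge\alpha+c\sqrt{q/N}.$$
Write $dP_2/dP_0=\Lambda_U\Lambda_W$, with independent factors depending on $\mathbf U$ and on $s$. Direct integration gives
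$$E_0(\Lambda_U-1)^2=(1-1/N)^{-q/2}-1\le2q/N,\qquad E_0\Lambda_W^2=(1-1/N)^{-\nu/2}\le3 .$$
By (A.13), $E_0D^2\le E_0e(s)\le C\ell^{1/2}$. The Cauchy–Schwarz inequality now yields
$$c\sqrt{q/N}\le|E_2D|\le|E_0D\Lambda_W|+|E_0D(\Lambda_U-1)\Lambda_W|\le C\ell^{1/2}+C\ell^{1/4}\sqrt{q/N}.$$
One of the last two terms is at least half of the left side. In either case $\ell\ge c\,q/N$. □
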